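# Identification of excitable neuronal circuits from all-or-none responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that an excitable conductance-based circuit can be identified without measuring its voltages. In each trial, bounded currents are injected into all neurons, starting from rest, and a detector reports whether one neuron fired in a chosen time window. The detector may answer arbitrarily when the peak voltage lies in a fixed band, which can cover most of the spike. We consider strongly connected circuits with distinct sigmoidal and Gaussian kinetics, known reversal potentials for the gated currents, an unstable holding potential from which a spike is emitted, and no depolarized plateau. For these circuits, $K$ adaptively designed trials determine all capacitances, maximal conductances and kinetic parameters with error $O(e^{-\lambda K}+\bar d)$, where $\bar d$ bounds the disturbances of the dynamics. The result is global on a compact prior set and assumes no persistent excitation. The number of trials, their total duration and the dependence on $\bar d$ are optimal up to constants. For a threshold of saddle type and $\bar d=0$, the minimax error for $n_\theta$ parameters is $2^{-K/n_\theta+o(K)}$.

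## I. Introduction

Spikes are much easier to record than membrane potentials. An extracellular electrode or an optical indicator can tell that a neuron has fired while giving little quantitative information about its voltage. Model-based control of neuronal circuits, however, calls for conductance-based models [1], whose parameters describe the voltage dependence of many hidden ionic currents. It is natural to ask how much of such a model can be recovered from spikes.

The existing guarantees require the voltage. Maximal conductances can be found by regression when the channel kinetics are known [2], [3], and the identifiability of the kinetics has been studied under voltage clamp [4], [5]. Burghi and Sepulchre [6] gave adaptive observers for both kinds of parameter. Their observers assume persistent excitation, are proved to converge only locally when the kinetics are uncertain, and are biased by measurement errors. Biophysical models have also been fitted numerically to spike data [7], [8], but we know of no theorem on their recovery through an uncalibrated spike detector. There is reason to doubt that this is possible, since very different parameters can produce similar firing patterns [9].

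Our starting point is an example in [6, Section III-A]. The output-error cost of a Hodgkin–Huxley neuron nearly jumps when the sodium conductance passes from 107 to 108, because a spike appears. In [6] this is an obstacle to estimation. It also means that the mere presence of the spike locates the conductance relative to a boundary known within one percent. We show that such boundaries can be made arbitrarily sharp and can be placed between any two models.

Under the structural and excitability assumptions of Section II, we prove three results.

1. For any two distinct models, however close, some current of fixed maximal amplitude makes the first fire in a window in which the second is silent (Theorem 1).
2. One bit per trial from one neuron identifies the whole circuit, including its kinetics, globally and exponentially fast in the number of trials (Theorem 2). In particular, adversarial voltage errors of up to half the detector's band cause no bias.
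3. The number and total duration of the trials are optimal in order, and a contracting circuit cannot be identified exactly in this way (Theorem 3). For thresholds of saddle type, each trial asymptotically yields one full bit of precision (Theorem 4).

These results contrast with the worst-case identification of stable linear systems, where the error remains of the order of the noise [10]. They also differ from identification with binary sensors [11], which uses a precise switching level. The closest earlier idea is the $\beta$-encoder [12], in which an expanding map extracts exponentially accurate digits from an imprecise comparator. Here the expanding map is the unknown plant itself. Selective firing under a common input was studied for integrate-and-fire neurons in [13]. Our proofs borrow the use of complex poles of sigmoids from Fefferman [14], and estimation by pairwise tests from Le Cam and Birgé [15], [16].

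Section II states the model and the problem. Section III constructs trials that separate two models, and Section IV turns them into estimators and gives lower bounds. Section V checks the assumptions on examples. The longer proofs are in the Appendix.

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\partial_x f$ a Jacobian, and $\log^+=\max\{\log,0\}$. For a multi-index $p$ we write $w^p=\prod_j w_j^{p_j}$. The letter $C$ denotes positive constants that may change from line to line.

## II. System class

### A. Conductance-based circuit model

We use the network model of [6], with neurons $i=1,\dots,n_v$ and gates $j=1,\dots,n_w$:

$$c_i\dot v_i=u_i-I_i,\qquad I_i=\sum_{k\in\mathcal K_i}\mu_k\,w^{p_k}(v_i-\nu_k),\tag{1a}$$

$$\dot w_j=b_j(v_{o(j)})-a_j(v_{o(j)})\,w_j .\tag{1b}$$

Gate $j$ is *driven* by neuron $o(j)$. Each neuron has one leak current, with $p_k=0$, and its other currents are called *gated*. Every gate occurs in at least one current, and in at most one current of each neuron.

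An intrinsic gate has $a_j=1/\tau_j$ and $b_j=\sigma_j/\tau_j$. A synaptic gate has $a_j=\alpha_j\sigma_j+\beta_j$ and $b_j=\alpha_j\sigma_j$. Here

$$\sigma_j(v)=\frac1{1+e^{-(v-\rho_j)/\kappa_j}},\qquad \tau_j(v)=\underline\tau_j+(\overline\tau_j-\underline\tau_j)\,e^{-(v-\zeta_j)^2/\chi_j^2}.\tag{2}$$

We require $c_i,\mu_k,\alpha_j,\beta_j,\chi_j>0$, $0<\underline\tau_j<\overline\tau_j$ and $\kappa_j\ne0$, with $\kappa_j>0$ for synapses. The steady state $\bar w_j=b_j/a_j$ takes values in $(0,1)$ and has a nonvanishing derivative.

The unknown vector $\theta\in\mathbb R^{n_\theta}$ may contain any or all of these constants, except the reversal potentials $\nu_k$ of the gated currents. It lies in a known product $\Theta$ of compact nondegenerate intervals, on which the constraints above hold.

**Assumption 1.**

(a) The circuit is strongly connected, where $l\to i$ means that a gate driven by $l$ occurs in a current of $i$. A single neuron is allowed.

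(b) The gated currents of each neuron have at least two distinct reversal potentials.

(c) Let $j\ne l$ be gates driven by the same neuron. If both are intrinsic, then $\zeta_j$ and $\zeta_l$ have disjoint ranges over $\Theta$. Otherwise $\rho_j$ and $\rho_l$ have disjoint ranges.

Part (b) fixes the voltage scale, and part (c) fixes the labels of the gates. Synapses onto different targets that have the same presynaptic neuron and the same kinetics are represented by one gate.

With the state $x=(c_1v_1,\dots,c_{n_v}v_{n_v},w)$, the model reads $\dot x=f(x,\theta)+Gu$, where the constant matrix $G$ does not depend on $\theta$. The gates remain in $[0,1]$, and the leaks keep the voltages bounded when $u$ is bounded.

**Assumption 2.** There are a known constant current $u_*$ and a *rest state* $x_*(\theta)$, smooth on a neighbourhood of $\Theta$, such that $f(x_*(\theta),\theta)+Gu_*=0$.

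### B. Problem statement

Fix a current bound $u_{\max}$ and two voltages $v_-<v_+$. A *trial* consists of a current $u$ on an interval $[0,T]$, with $\|u(t)\|\le u_{\max}$, and a window $[t_0,T]$. During the trial the plant obeys

$$\dot x=f(x,\theta)+Gu+d(t),\qquad \|x(0)-x_*(\theta)\|\le\bar d,\qquad \|d(t)\|\le\bar d .\tag{3}$$

The disturbance and the initial error may change from trial to trial. They account for model mismatch, small parameter drift and an incomplete return to rest.

Only neuron 1 is monitored. The plant *fires* if the maximum of $v_1$ over the window exceeds $v_+$, and it is *silent* if that maximum is below $v_-$. The detector answers 1 if the plant fires and 0 if it is silent. When the maximum lies in the band $[v_-,v_+]$, an adversary chooses the answer.

A *strategy* is a deterministic rule that selects each trial from the previous answers and returns an estimate $\hat\theta_K$ after $K$ trials. There is no feedback within a trial. The minimax error is

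$$\mathcal E(K,\bar d)=\inf_{\text{strategies}}\ \sup\,\|\hat\theta_K-\theta\|,$$

where the supremum is over $\theta\in\Theta$, the disturbances and the permitted answers.

**Remark 1.** A recording $v_1+e$ with $|e(t)|\le(v_+-v_-)/2$ provides such a detector: compare its peak with the middle of the band. The error $e$ may include noise, lag, quantization and miscalibration.

### C. Excitability

Any voltage vector $\bar v$ defines an equilibrium $\bar x$, with gates $\bar w(\bar v)$, under the holding current $\bar u_i=I_i$. Let $A=\partial_xf(\bar x,\theta)$. We call $\bar x$ a *threshold* if $A$ has a simple real eigenvalue, or a simple complex pair, whose real part $\Lambda$ is positive and exceeds that of all other eigenvalues. Let $E$ be the corresponding real eigenspace and $\Pi$ its spectral projector.

For each $y\in E$ there is a unique solution $z_y$ with input $\bar u$ such that

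$$z_y(t)=\bar x+e^{At}y+o(e^{\Lambda t}),\qquad t\to-\infty .\tag{4}$$

These *escape trajectories* depend continuously on $y$ and on the model (Appendix A). They satisfy $z_y(t+s)=z_{e^{As}y}(t)$.

Given a candidate model $\hat\theta$ with threshold voltage $\bar v$, and a state $x^1$, we define the *threshold current* of $(\hat\theta,x^1)$ on $[1,\infty)$. It is the input under which the candidate, started from $x^1$ at $t=1$, has a voltage that moves linearly to $\bar v$ on $[1,2]$ and then stays there. It is computed by integrating (1b) along this voltage and solving (1a) for $u$. The candidate's state and current converge exponentially to $\bar x$ and $\bar u$.

**Assumption 3.** There is a map $\bar v(\theta)$, smooth on a neighbourhood of $\Theta$, such that the following hold for all $\theta,\theta'\in\Theta$.

(a) The equilibrium $\bar x(\theta)$ is a threshold.

(b) For every nonzero $y\in E$, the voltage $v_1$ exceeds $v_+$ somewhere along $z_y$ or along $z_{-y}$.

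(c) Model $\theta'$ with input $\bar u(\theta)$ has no solution that is bounded on $\mathbb R$ and satisfies $v_1\ge v_-$ at all times.

(d) The bound $u_{\max}$ exceeds $\|u_*\|$ and the supremum norm of the threshold current of $(\theta,x_*(\theta))$.

Parts (a) and (b) describe the familiar onset of a spike at a saddle or an unstable focus [17], [18]. Part (c) says that the neuron repolarizes, and it implies $\bar v_1<v_-$.

A *probe* is a piecewise constant current on $[0,1]$ with values in a fixed small ball around $u_*$. By (d) and continuity, we can choose this ball so that, for all candidates near $\Theta$, every probe and the threshold current from the state it reaches respect the bound $u_{\max}$.

## III. Separation of two models

Each of our trials consists of a probe followed by a threshold current. The probe creates a small difference between two models, and the threshold amplifies it.

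### A. Independent steering with a common current

Two models that receive the same current form the system

$$\dot x=f(x,\theta)+Gu,\qquad \dot x'=f(x',\theta')+Gu,\tag{5}$$

started at $(x_*(\theta),x_*(\theta'))$. Its infinitesimal version in a parameter direction $q$ is

$$\dot x=f(x,\theta)+Gu,\qquad \dot\xi=\partial_xf(x,\theta)\,\xi+\partial_\theta f(x,\theta)\,q,\tag{6}$$

started at $(x_*(\theta),\partial_\theta x_*(\theta)q)$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\theta\neq\theta'$ belong to $\Theta$, and let $q\ne0$. For each of the systems (5) and (6), the set of states reached at $t=1$ by probes has nonempty interior.*

*Proof.* See Appendix B1. ∎

Thus the full state of one circuit can be varied while the state of the other is held fixed, even if the two differ in a single parameter.

### B. Amplification at the threshold

Fix $\theta^0\in\Theta$ and a state $x^1$ reached by a probe. Consider (6) for $t\ge1$, with $\theta=\theta^0$, initial state $(x^1,\xi^1)$, and the threshold current of $(\theta^0,x^1)$.

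**Lemma 2.** *Let Assumption 3(a) hold.*

*(a) There is a linear map $Y$ with values in $E$, depending continuously on $(\theta^0,x^1)$, such that $\xi(t)=e^{At}Y(\xi^1,q)+o(e^{\Lambda t})$ as $t\to\infty$. The map $Y(\cdot,0)$ is onto $E$.*

*(b) Let $r_n\downarrow0$ and $(\hat\theta_n,x_n^1)\to(\theta^0,x^1)$. Apply the threshold current of $(\hat\theta_n,x^1_n)$ to a plant with*

$$\theta_n=\hat\theta_n+r_nq+o(r_n),\qquad x_n(1)=x_n^1+r_n\xi^1+o(r_n),\qquad \sup_t\|d_n(t)\|=o(r_n).$$

*Let $A_n,\Lambda_n,\Pi_n$ belong to the model $\hat\theta_n$, and put $T_n=\Lambda_n^{-1}\log(1/r_n)$. Suppose that $r_ne^{A_nT_n}\Pi_n\to\Omega$, and put $y=\Omega Y(\xi^1,q)$. Then, for every $S$, the voltage of the plant and that of $z_y(t-T_n)$ differ by $o(1)$, uniformly for $t\in[2,T_n+S]$.*

*Proof.* See Appendix B2. ∎

The limit $\Omega$ always exists along a subsequence, and it is invertible on $E$. It acts there as the identity for a real eigenvalue, and as a rotation in a suitable basis for a complex pair.

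For a probe $\pi$, let $(x^1,\xi^1)$ be the state of (6) at $t=1$, and set $m_\pi(\theta)q=Y(\xi^1,q)$. This expression is linear in $q$ and continuous in $\theta$. By Lemma 1, we can vary $\xi^1$ over a ball while keeping $x^1$, and hence $Y$, fixed. Since $Y(\cdot,0)\neq0$, we obtain

$$\text{for all }\theta\in\Theta\text{ and }q\ne0,\text{ some probe }\pi\text{ has }m_\pi(\theta)q\ne0.\tag{7}$$

Property (7) takes the place of a persistent excitation assumption.

### C. Separating trials

**Theorem 1.** *Let Assumptions 1–3 hold and let $\bar d=0$. For any distinct $\theta,\theta'\in\Theta$, there is a trial in which $\theta$ fires and $\theta'$ is silent.*

*Proof.* By Lemma 1, probes steer (5) to every point of a product of two balls. Let $(x^1,x'^1)$ be its centre, and apply the threshold current of $(\theta,x^1)$ for $t\geq1$.

The response of model $\theta'$ from $x'^1$ satisfies $v_1'(T_n)<v_-$ along some sequence $T_n\to\infty$. Otherwise a subsequence of its time shifts would converge to a solution excluded by Assumption 3(c). Put $r_n=e^{-\Lambda T_n}$, and pass to a subsequence along which $\Omega$ exists.

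By Assumption 3(b) and a time shift, there is $y\in E$ such that $v_1>v_+$ at $z_y(0)$. By Lemma 2(a), there is $\xi^1$ with $\Omega Y(\xi^1,0)=y$. By Lemma 2(b), model $\theta$ started from $x^1+r_n\xi^1$ has $v_1(T_n)>v_+$ for all large $n$.

For large $n$, some probe steers (5) to $(x^1+r_n\xi^1,x'^1)$. Use this probe, then the same threshold current, and take a sufficiently short window ending at $T_n$. ∎

Estimation requires a version that is uniform as $\theta'\to\theta$. We say that a trial *separates $\theta$ and $\theta'$ with margin $\epsilon$* if, whenever $\bar d\le \epsilon$, all plants with parameters within $\epsilon$ of one of them fire, and all those within $\epsilon$ of the other are silent.

**Proposition 1.** *Under Assumptions 1–3, there are $\delta\in(0,1)$ and $C$ such that any two points of $\Theta$ at distance $r>0$ are separated with margin $\delta r$ by a trial of duration at most $C(1+\log^+(1/r))$.*

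*Proof.* See Appendix B3. ∎

## IV. Estimation from all-or-none responses

### A. A globally convergent estimator

Let $R_m=2^{-m}\operatorname{diam}\Theta$, and start from any $\hat\theta^0\in\Theta$. Stage $m\ge0$ has three steps.

1. Choose a maximal set $\mathcal N$ of points of $\Theta$ that lie within $R_m$ of $\hat\theta^m$ and are at least $\delta R_m/4$ apart.
2. For each pair in $\mathcal N$ at distance at least $R_m/4$, run the trial of Proposition 1. Eliminate the member that predicted the wrong answer.
3. Let $\hat\theta^{m+1}$ be any surviving point, or $\hat\theta^m$ if none survives.

The estimate $\hat\theta_K$ is the output of the last completed stage. The strategy does not use $\bar d$.

**Theorem 2.** *Let Assumptions 1–3 hold. There are $C,\lambda>0$ such that, for every $\theta\in\Theta$, every $\bar d\geq0$, and all permitted disturbances and answers,*

$$\|\hat\theta_K-\theta\|\le C\,(e^{-\lambda K}+\bar d)\qquad\text{for all }K.\tag{8}$$

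*The $k$th trial lasts at most $Ck$.*

*Proof.* Suppose that $\|\hat\theta^m-\theta\|\le R_m$ and $\bar d\le\delta R_m/4$. Some point of $\mathcal N$ lies within $\delta R_m/4$ of $\theta$. By Proposition 1, it predicts the answer correctly in every pair that contains it. It therefore survives, and it eliminates every point at distance at least $R_m/4$ from it. Hence $\|\hat\theta^{m+1}-\theta\|\le R_{m+1}$.

Let $m^*$ be the first index, if any, with $\bar d>\delta R_{m^*}/4$. By induction, the error is at most $R_m$ for $m\le m^*$. Stage $m$ always moves the estimate by at most $R_m$, so all later errors are at most $3R_{m^*}\le12\bar d/\delta$.

A volume bound gives $|\mathcal N|\le(1+8/\delta)^{n_\theta}$. After padding with idle trials, all stages thus have the same number of trials. Those of stage $m$ last at most $C(1+m)$. Both claims follow. ∎

Without disturbances, accuracy $\epsilon$ therefore takes $O(\log(1/\epsilon))$ trials of total duration $O(\log^2(1/\epsilon))$. By Remark 1, the same holds for a voltage recording with persistent errors of size $(v_+-v_-)/2$.

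**Remark 2.** Assumption 3(c) is needed only for distant pairs. If it is replaced by $\bar v_1<v_-$, the proof of Proposition 1 still applies to all pairs closer than some $r_0>0$. Theorem 2 then holds on every sub-box of $\Theta$ of diameter less than $r_0$.

### B. Lower bounds

**Theorem 3.** *Let Assumption 2 hold, and let $v_-<v_+$ and $u_{\max}$ be arbitrary.*

*(a) There is $C$ such that $\mathcal E(K,\bar d)\ge C^{-1}(2^{-K/n_\theta}+\min\{\bar d,1\})$ for all $K$ and $\bar d$.*

*(b) For small $\epsilon$ and $\bar d=0$, any strategy that guarantees error at most $\epsilon$ has a run whose trials last at least $C^{-1}\log^2(1/\epsilon)$ in total.*

*(c) Suppose that some model in $\Theta$ is contracting, in the sense that its variational transition matrix satisfies $\|M(t,s)\|\le Ce^{-\gamma(t-s)}$ for $t\ge s$ along all undisturbed trials, with fixed $C,\gamma>0$. Then $\inf_K\mathcal E(K,0)>0$.*

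*Proof.* See Appendix B4. ∎

The lack of contraction, which obstructs output-error methods in [6], is thus necessary for exact identification through an imprecise detector.

### C. The optimal rate for a threshold of saddle type

The classical all-or-none picture [19], [17] is a saddle with one branch that fires and another that does not.

**Assumption 4.** The space $E$ is spanned by a unit vector $e(\theta)$ that is continuous on $\Theta$. The voltage $v_1$ exceeds $v_+$ somewhere along $z_e$, and it remains below $v_-$ along $z_{-e}$.

In this case a trial compares a linear functional of the parameter error with a level of our choice, and bisection attains the exponent in Theorem 3(a).

**Theorem 4.** *Under Assumptions 1–4,*

$$\lim_{K\to\infty}\frac1K\log_2\frac1{\mathcal E(K,0)}=\frac1{n_\theta}.$$

*Proof.* See Appendix B5. ∎

No better exponent is possible even if one may ask arbitrary yes-or-no questions about $\theta$.

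## V. Application to conductance-based models

We use the Hodgkin–Huxley model of [6], listed in Appendix C, with gates $m,h,n$. At a holding potential, let $g$ be the total conductance and let $k_j=\sigma_j'\,\partial I/\partial w_j$. The eigenvalues in the closed right half-plane are the roots there of

$$s+g+\sum_j\frac{k_j}{1+\tau_js}=0.$$

At $-80$ mV we have $g>0.31$ and $\sum_j|k_j|<0.02$. This equilibrium is exponentially stable for any time constants, which gives Assumption 2.

We take $\bar v=-50$ mV. There $\bar u\approx61$, $g\approx3.87$ and $(k_m,k_h,k_n)\approx(-7.33,\,3.54,\,10.66)$.

Assumption 3(c) holds with $v_-=-35$ mV, again for any time constants. Indeed, a bounded solution with $v\ge-35$ on $\mathbb R$ would have $n\ge0.768$, $0\le h\le0.0207$ and $0\le m\le1$. Then $I>300>\bar u$ at all times, which contradicts boundedness.

### A. Hodgkin–Huxley neuron with slow recovery

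Multiply $\tau_h$ and $\tau_n$ by $1/\varepsilon$. At $\varepsilon=0$ these two gates are frozen, and, with rounded coefficients,

$$\dot v=18.3\,m^3(55-v)-3.59\,(v+58.1),\qquad \tau_m\dot m=\sigma_m(v)-m .\tag{9}$$

Since $g+k_m<0$, the equilibrium at $-50$ mV is a saddle. Its upper branch enters the region where $\dot v>0$ and $\dot m>0$, and it cannot leave that region while $v<55$. It therefore passes $30$ mV unless (9) has an equilibrium in $(-50,30]$.

To exclude this, set $m=\sigma_m(v)$ and compare the two terms of $\dot v$, which are equal at $-50$. On $[-50,-40]$, the logarithmic derivative of the first exceeds $0.15$, and that of the second is below $0.13$. The first term is log-concave, with values near $217$, $972$ and $457$ at $v=-40$, $0$ and $30$. The second is increasing, with values near $209$ and $316$ at $v=0$ and $30$. So the first term is larger throughout $(-50,30]$.

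By continuity of the escape trajectories, Assumptions 1–3 hold for small $\varepsilon>0$ and sufficient $u_{\max}$, on a box around these parameters, with the band $[-35,30]$ mV. Theorem 2 recovers all 23 free parameters despite voltage errors of $\pm32$ mV. The same arguments apply when this neuron is weakly coupled to others held at $-80$ mV, in any circuit that satisfies Assumption 1.

### B. A neuron with a threshold of saddle type

Regard (9) as a neuron with a leak and a persistent sodium current. Add a potassium current $100\,n(v+77)$ with $\rho_n=-42$ and $\zeta_n\ne\zeta_m$. Choose $\kappa_n>0$ small, and then $\tau_n$ large. Both escape trajectories are then close to those of (9) up to any fixed time, so the upper one passes $30$ mV.

For $v^\sharp$ slightly below $-50$, the region $\{v\le v^\sharp,\ m\le\sigma_m(v^\sharp)\}$ is positively invariant, and the lower branch enters it. Along a bounded solution with $v\ge-35$, the potassium current would exceed $2100$, while the inward currents total less than $1750$. Hence Assumptions 1–4 hold on a box, with the same band, and Theorem 4 applies.

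### C. Hodgkin–Huxley neuron with nominal time constants

For $\varepsilon=1$, the eigenvalues at $-50$ mV are approximately $0.31\pm0.83\,\mathrm i$, $-0.21$ and $-7.0$. This equilibrium is therefore a threshold. Let $v_{\rm peak}$ be the infimum over $y\neq0$ of the supremum of the voltage along $z_y$. Each of these trajectories oscillates around $-50$ mV as $t\to-\infty$, so compactness gives $v_{\rm peak}>-50$.

By Remark 2, (8) holds on a small box for every band contained in $(-50,v_{\rm peak})$. We have not proved a numerical lower bound on $v_{\rm peak}$.

## VI. Concluding remarks

Under Assumptions 1–3, the all-or-none responses of one neuron determine the capacitances, conductances and kinetics of the whole circuit. The attainable accuracy is limited by the disturbances of the dynamics, while the imprecision of the detector leaves no residual error.

The estimator works by repeated trials and is not a real-time observer. Its constants come from compactness arguments and may be very large when there are many parameters. Efficient probe design, and stimulation of only part of the circuit, remain open.

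## Appendix

### A. Orbits and escape trajectories

Let $F,g_1,\dots,g_m$ be real analytic vector fields on $\mathbb R^n$. The *orbit* $\mathcal O$ of a point $X_0$ is the set reached from it by composing their flows in both time directions. It is a connected immersed analytic submanifold, and it contains every trajectory of $\dot X=F+\sum_iu_ig_i$ that meets it. Its tangent spaces are spanned by these fields and their iterated brackets [20], [21]. If $T_{X_0}\mathcal O=\mathbb R^n$, then the set reached from $X_0$ in time at most 1, by piecewise constant inputs with values in any given open ball, has nonempty interior [22].

At a threshold, write the dynamics of $z-\bar x$ as its linear part plus a remainder $N$ of second order. Since $\|e^{At}\|\le Ce^{\Lambda t}$ for $t\ge0$, a solution satisfies (4) if and only if $z-\bar x=O(e^{\Lambda t})$ as $t\to-\infty$ and

$$z(t)-\bar x=e^{At}y+\int_{-\infty}^te^{A(t-s)}N(z(s)-\bar x)\,ds .$$

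For large $S$, the right side is a contraction on a ball of the norm $\sup_{t\le-S}e^{-\Lambda t}\|z(t)-\bar x\|$, locally uniformly in $y$ and in the model. This gives the existence, uniqueness and continuity of $z_y$.

### B. Proofs

#### 1) Proof of Lemma 1

We need two auxiliary results. Call a family of gates driven by one voltage *distinct* if any two intrinsic gates have different $\zeta$ and any other two gates have different $\rho$.

**Lemma 3.** *In a distinct family, fix a gate $j$ and a real number $w_j\ne1$. Then $a_j$ and $b_j-a_jw_j$ have a common simple pole in $\mathbb C$ at which $a_l$ and $b_l$ are holomorphic for all $l\ne j$.*

*Proof.* The function $\sigma_j$ has infinitely many poles. They are simple and lie on the line $\operatorname{Re}z=\rho_j$. Each level set of $\sigma_j$ also lies on a vertical line. The function $\tau_j$ has infinitely many zeros. They are simple and lie on a curve $\operatorname{Re}\,(z-\zeta_j)^2=\text{const}$. Such a curve meets a vertical line, or another such curve with a different $\zeta$, in at most two points.

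For an intrinsic gate, $b_j-a_jw_j=(\sigma_j-w_j)/\tau_j$, so all but finitely many zeros of $\tau_j$ qualify. For a synaptic gate, $b_j-a_jw_j=\alpha_j\sigma_j(1-w_j)-\beta_jw_j$, so all but finitely many poles of $\sigma_j$ qualify. ∎

The *step response* of a model is the vector of currents $I_i(t)$ obtained when the gates start at $\bar w(v^0)$ and the voltages are held at $v$. We regard it as a function of $(v^0,v,t)$. Given increasing affine maps $\ell=(\ell_i)$, let $\theta\circ\ell$ denote the model obtained by substituting $\ell_i(v_i)$ for $v_i$ in the currents and the kinetics. It is again of the form (1)–(2), with reversal potentials $\ell_i^{-1}(\nu_k)$. The next result is in the spirit of [4], [5].

**Lemma 4.** *Let Assumption 1 hold, and let $\theta,\theta'\in\Theta$.*

*(a) If $\theta$ and $\theta'\circ\ell$ have the same step response, then $\ell$ is the identity, and $\theta=\theta'$ except possibly for the capacitances.*

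*(b) Let $\ell^s$ be smooth in $s$, with $\ell^0$ the identity. If the step response of $(\theta+sq)\circ\ell^s$ has zero derivative at $s=0$, then so does $\ell^s$, and $q=0$ except possibly for the capacitances.*

*Proof.* Expanding the powers of the gates gives

$$I_i(t)=\sum_nC_n(v^0,v)\,e^{-\langle n,a(v)\rangle t},$$

where $n$ runs over the multi-indices with $0\le n\le p_k$ for some $k\in\mathcal K_i$. For $n\ne0$, only one current contributes, so $C_n\not\equiv0$. Let $C_j$ be the coefficient of $e^{-a_jt}$, where gate $j$ occurs in current $k$. Then

$$\frac{\partial C_j}{\partial v^0_{o(j)}}=p_{kj}\,\mu_k\,(v_i-\nu_k)\,\frac{\bar w(v)^{p_k}}{\bar w_j(v)}\;\bar w_j'(v^0_{o(j)}).\tag{10}$$

By Lemma 3, the functions $a_j$ are linearly independent. Distinct analytic functions take distinct values at generic $v$, so the step response determines the exponents $\langle n,a\rangle$ and their coefficients.

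(a) The $a_j$ occurring in $I_i$ are exactly the nonzero exponents that are not sums of two nonzero exponents. The gates of the two models can therefore be matched so that $a_j$ and $C_j$ agree. Expression (10) vanishes exactly at $v_i=\nu_k$. Hence $\ell_i$ maps the finite set of gated reversal potentials of neuron $i$ onto itself. Being increasing, it fixes each of them, so it is the identity by Assumption 1(b).

Assumption 1(c) and Lemma 3 now show that the matching preserves the labels. The function $a_j$ determines $(\underline\tau_j,\overline\tau_j,\zeta_j,\chi_j)$ for an intrinsic gate, and $(\alpha_j,\beta_j,\rho_j,\kappa_j)$ for a synaptic gate. For an intrinsic gate, (10) also determines $\sigma_j''/\sigma_j'=(1-2\sigma_j)/\kappa_j$. This gives $\rho_j$ and $\kappa_j$, because the sign of $\kappa_j$ is fixed on $\Theta$. Finally, (10) gives $\mu_k$, and $C_0$ gives the leak.

(b) Denote the derivative in $s$ by a dot. We have

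$$\sum_n\big(\dot C_n-t\,C_n\langle n,\dot a\rangle\big)e^{-\langle n,a\rangle t}=0,$$

so $\dot a_j=0$ and $\dot C_n=0$. Differentiating (10) at $v_i=\nu_k$ shows that the transformed gated reversal potentials have zero derivative. Assumption 1(b) then gives $\dot\ell=0$.

The four parameter derivatives of $\tau_j$ are linearly independent, since they span the constants and the quadratic multiples of a Gaussian. Those of a synaptic $a_j$ span the independent functions $1,\sigma_j,\sigma_j',v\sigma_j'$. If $(1-2\sigma_j)/\kappa_j$ has zero derivative, then its limit at infinity gives $\dot\kappa_j=0$, and $\dot\rho_j=0$ follows. So all kinetic components of $q$ vanish. The conductances and the leak follow from (10) and $C_0$, as in (a). ∎

We now prove Lemma 1. Write (5) or (6) as $\dot X=F(X)+\sum_iu_ig_i$, with constant fields $g_i$, and let $\mathcal O$ be the orbit of the initial state $X_0$. We call $x'$, or $\xi$, the *second copy*. Let $\Delta_i$ be $c_i'v_i'-c_iv_i$ in (5), and the $i$th charge component of $\xi$ in (6). The flows of the fields $g_l$ leave each $\Delta_i$ unchanged. Let $\mathcal A$ be the set of neurons $i$ for which $\Delta_i$ is not constant on $\mathcal O$.

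*Step 1: $\mathcal A$ is nonempty.* Suppose that every $\Delta_i$ is constant. A jump of $v$ is a flow of the $g_i$, and the input $u_i=I_i$ holds $v$ fixed. So we remain in $\mathcal O$ if we jump to $v^0$, hold, jump to $v$, and hold again.

In (5), the second voltage is then $\ell_i(v_i)=(c_iv_i+\Delta_i)/c_i'$, and $I_i-I_i'=\dot\Delta_i=0$. Letting the duration of the first hold tend to infinity, we find that $\theta$ and $\theta'\circ\ell$ have the same step response. By Lemma 4(a), $\ell$ is the identity, so $c_i=c_i'$, and then $\theta=\theta'$.

In (6), the same argument gives the hypothesis of Lemma 4(b), with $\ell_i^s(v_i)=(c_iv_i+s\Delta_i)/(c_i+sq_{c_i})$. Here $q_{c_i}$ is the component of $q$ along $c_i$, or zero if $c_i$ is known. It follows that $q_{c_i}=0$, and then $q=0$. Both conclusions contradict the hypotheses.

*Step 2: if $l\in\mathcal A$ and gate $j$ is driven by $l$, then the coordinate directions of gate $j$ in both copies are tangent to $\mathcal O$.* Translation along $g_l$ preserves $\mathcal O$, so $F(X+sg_l)\in T_X\mathcal O$ for all real $s$. This function is meromorphic in $s$, or equivalently in the translated voltage $v=v_l+s/c_l$. Hence all its Laurent coefficients lie in the complexification of $T_X\mathcal O$.

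On $\mathcal O$, the function $\Delta_l$ is analytic and nonconstant, and no gate $w_j$ or $w'_j$ is identically 1. By Baire's theorem, the points at which these gates differ from 1 and $\Delta_l$ avoids a given countable set are dense. Tangency is a closed condition, so it suffices to treat such points.

In (5), regard the gates of the second copy as functions of $v$. Their parameters $\zeta'$ and $\rho'$ become $(c_l'\zeta'-\Delta_l)/c_l$ and $(c_l'\rho'-\Delta_l)/c_l$. For all but finitely many values of $\Delta_l$, the gates driven by $l$ in the two copies thus form one distinct family. The residues at the poles given by Lemma 3 are nonzero multiples of the required coordinate directions.

In (6), take the pole $z$ given by Lemma 3. It depends smoothly on $\theta$, and near it $b_j-a_jw_j=R/(v-z)+O(1)$, with $R\ne0$. The only component of $F$ that can have a double pole at $z$ is that of gate $j$ in $\xi$. Its coefficient is

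$$R\Big(\partial_\theta z\,q-\frac{\Delta_l-q_{c_l}z}{c_l}\Big).$$

Outside a countable set of values of $\Delta_l$, this is nonzero whichever pole was chosen. So the direction of gate $j$ in $\xi$ is tangent. Modulo that direction, the residue of $F$ is $R$ times the direction of $w_j$, which is therefore tangent as well.

*Step 3: propagation.* Let $l$ and $j$ be as in Step 2, and suppose that gate $j$ occurs in current $k$ of neuron $i$. Let $\partial_j$ be the direction of this gate in the second copy. The field $[g_i,[\partial_j,F]]$ is tangent to $\mathcal O$. Modulo $\partial_j$, it is the $i$th charge direction of the second copy multiplied by

$$-\frac{\mu_k}{c_i}\,\frac{\partial w^{p_k}}{\partial w_j},$$

with primed quantities in the case of (5). This factor is nonzero at $X_0$, where all gates are positive. So that charge direction lies in $T_{X_0}\mathcal O$, and in particular $i\in\mathcal A$.

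By strong connectivity, $\mathcal A$ contains every neuron. Hence $T_{X_0}\mathcal O$ contains all gate directions, all charge directions of the second copy, and the fields $g_i$. It is therefore the whole space, and Appendix A applies. Since $X_0$ is an equilibrium for $u_*$, any state reached before $t=1$ is also reached at $t=1$ by waiting first. ∎

#### 2) Proof of Lemma 2

Let $\hat x(t)$ be the candidate's trajectory under its threshold current, and let $J(t)$ be the Jacobian along it. Choose $\gamma>0$ with $2\gamma$ smaller than $\Lambda$, than the gap to the other eigenvalues, and than all the rates $a_j(\bar v)$. Uniformly for candidates and initial states near $(\theta^0,x^1)$, we have

$$\|e^{At}\Pi\|\le Ce^{\Lambda t}\ \ (t\in\mathbb R),\qquad \|e^{At}(I-\Pi)\|\le Ce^{(\Lambda-2\gamma)t}\ \ (t\ge0),\qquad \|J(t)-A\|\le Ce^{-\gamma t}.$$

By Gronwall's inequality, the transition matrix of $J$ satisfies $\|M(t,s)\|\le Ce^{\Lambda(t-s)}$ for $t\ge s\ge1$.

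(a) It follows that $\xi=O(e^{\Lambda t})$. Hence $\dot\xi=A\xi+h$, with $h=(J-A)\xi+\partial_\theta f\,q=O(e^{(\Lambda-\gamma)t})$. Define

$$Y(\xi^1,q)=e^{-A}\Pi\xi^1+\int_1^\infty e^{-As}\Pi h(s)\,ds .$$

Variation of constants gives, with uniform constants,

$$\xi(t)=e^{At}Y(\xi^1,q)+O(e^{(\Lambda-\gamma)t}).\tag{11}$$

The map $Y$ depends continuously on $(\theta^0,x^1)$ by dominated convergence. If $q=0$ and $\xi(s)=y_0\in E$, then $e^{As}Y=y_0+O(e^{-\gamma s}\|y_0\|)$. Taking $s$ large shows that $Y(\cdot,0)$ is onto.

(b) Let $\tilde x_n=x_n-\hat x_n$, and let $\xi_n$ solve the variational equation along $\hat x_n$ with data $(\xi^1,q)$. Put $\varrho(t)=r_ne^{\Lambda_nt}=e^{\Lambda_n(t-T_n)}$, so that $\|r_n\xi_n\|\le C_0\varrho$ for some $C_0$. While $\|\tilde x_n\|\le1$, Taylor's formula gives

$$\|\tilde x_n(t)-r_n\xi_n(t)\|\le o(1)\,\varrho(t)+C\int_1^te^{\Lambda_n(t-s)}\|\tilde x_n(s)\|^2\,ds .$$

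As long as $\|\tilde x_n\|\le(C_0+1)\varrho$, the right side is at most $o(1)\varrho+C\varrho^2$. By continuation, there is $S_0$ such that, for large $n$ and $1\le t\le T_n-S_0$,

$$\|\tilde x_n\|\le(C_0+1)\varrho,\qquad \|\tilde x_n-r_n\xi_n\|\le o(1)\varrho+C\varrho^2.\tag{12}$$

Together with (11), this gives, for each fixed $s\le-S_0$,

$$\limsup_n\|x_n(T_n+s)-\bar x-e^{As}y\|\le Ce^{2\Lambda s}.$$

The functions $x_n(T_n+\cdot)$ are bounded and equicontinuous on compact subsets of $(-\infty,-S_0]$, and their inputs converge to $\bar u$. Every subsequential limit is thus a solution satisfying (4), so it equals $z_y$. Continuous dependence extends the convergence to all compact intervals.

Finally, take $S'\ge S_0$. By (12) and (4), both voltages lie within $Ce^{-\Lambda S'}+o(1)$ of $\bar v$ on $[2,T_n-S']$. Letting $S'\to\infty$ proves the uniform convergence. ∎

#### 3) Proof of Proposition 1

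Suppose that for each $n$ the claim fails with $\delta=1/n$ and $C=n$, for a pair $\theta_n,\theta_n'$ at distance $r_n$. We may assume that both sequences converge.

If the limits differ, Theorem 1 gives a trial for them. By continuous dependence, it separates them with some positive margin. It then separates $\theta_n$ and $\theta_n'$ with margin $r_n/n$ for large $n$, which is a contradiction.

Suppose instead that both limits equal $\theta^0$. We may assume that $(\theta_n'-\theta_n)/r_n\to q$, where $\|q\|=1$. By (7), there is a probe $\pi$ with $m_\pi(\theta^0)q\ne0$. Consider the two trials that use $\pi$, then the threshold current of the candidate $\theta_n$ or $\theta_n'$, and the corresponding window $[2,T_n+S]$.

Pass to a subsequence along which $\Omega$ exists. It is the same for both candidates, because their dominant eigenvalues and projectors differ by $O(r_n)$ and $r_nT_n\to0$. Put $y=\Omega\, m_\pi(\theta^0)q\neq0$. Exchanging $\theta_n$ and $\theta_n'$ changes the sign of $y$. By Assumption 3(b), we may therefore assume that $v_1$ exceeds $v_+$ along $z_y$ before some time $S$, and we use the candidate $\theta_n$.

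Take any sequence of plants within $r_n/n$ of $\theta_n'$, with $\bar d\le r_n/n$. By differentiable dependence on $[0,1]$, these plants satisfy the hypotheses of Lemma 2(b), with limit trajectory $z_y$. They therefore fire for large $n$. Plants within $r_n/n$ of $\theta_n$ satisfy those hypotheses with $q=0$ and $\xi^1=0$. Their limit trajectory is $\bar x$, so they are silent for large $n$, since $\bar v_1<v_-$.

As the sequences of plants were arbitrary, the trial separates the pair with margin $r_n/n$ for all large $n$. Its duration is $O(1+\log(1/r_n))$, which is again a contradiction. ∎

#### 4) Proof of Theorem 3

All undisturbed trials stay in one compact set. If the peak voltages of several plants differ by at most $v_+-v_-$, then some answer is permitted for all of them.

(a) A strategy with $K$ trials has at most $2^K$ outputs. If its error is at most $\epsilon$, the balls of radius $\epsilon$ around these outputs cover $\Theta$. Comparing volumes gives the first term.

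For the second term, take $\theta,\theta'$ at distance $C^{-1}\min\{\bar d,1\}$, with $C$ large. Every undisturbed state trajectory of $\theta'$ then satisfies (3) for $\theta$. The voltages that the two models assign to it differ by less than $v_+-v_-$. The two plants can therefore give identical answers, and the error for one of them is at least half their distance.

(b) By Gronwall's inequality, the voltages of two plants differ by at most $Ce^{Lt}\|\theta-\theta'\|$, for some $L>0$. Take a cube of side $\sqrt\epsilon$ in $\Theta$. Every trial shorter than $T_0=(2L)^{-1}\log(1/\epsilon)-C$ has an answer that is permitted on the whole cube. Let the adversary give that answer.

For plants in the cube, a run is then determined by the answers to the longer trials. If no run has more than $n$ of them, there are at most $2^n$ outputs, so $2^n\ge C^{-1}\epsilon^{-n_\theta/2}$. Some run therefore contains at least $C^{-1}\log(1/\epsilon)$ trials, each of duration at least $T_0$.

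(c) Let $\theta$ be the contracting model, and let $\tilde x$ be the difference between the states of $\theta'$ and $\theta$ in a trial. Variation of constants gives

$$\|\tilde x(t)\|\le C\|\theta'-\theta\|+C\sup_{s\le t}\|\tilde x(s)\|^2 .$$

For $\theta'$ close to $\theta$, continuation yields $\|\tilde x\|\le2C\|\theta'-\theta\|$ in all trials. Some fixed $\theta'\ne\theta$ can thus always give the same answers as $\theta$. ∎

#### 5) Proof of Theorem 4

By Theorem 3(a), it suffices to construct strategies whose exponents approach $1/n_\theta$.

Identify $E$ with $\mathbb R$ through $e(\theta)$. By (7), the functionals $m_\pi(\theta)$ span the dual of $\mathbb R^{n_\theta}$. By continuity and compactness, there are a finite list of probes and a constant $L\geq1$ with the following property. At each $\bar\theta\in\Theta$, some $n_\theta$ probes from the list give functionals $m_1,\dots,m_{n_\theta}$ whose matrix $m$ satisfies $\|m\|\le L$ and $\|m^{-1}\|\le L$.

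Suppose it is known that $\theta=\bar\theta+Rq$ with $\|q\|\le1$. Fix a tolerance $\epsilon\in(0,1)$. By compactness, there is $S$ such that, for all models in $\Theta$, the voltage $v_1$ exceeds $v_+$ along $z_{\epsilon e}$ before time $S$. By a time shift, the same holds along $z_{ae}$ for every $a\ge\epsilon$.

To compare $m_kq$ with a level $b\in[-L,L]$, let $q^b$ be $b$ times the $k$th column of $m^{-1}$. Use the $k$th probe, then the threshold current of the candidate $\bar\theta+Rq^b$. Take the window $[2,\Lambda^{-1}\log(1/R)+S]$, with $\Lambda$ evaluated at that candidate. We claim that there is $R_\epsilon>0$ such that, for all $R\le R_\epsilon$,

$$\text{the plant fires if }m_kq\ge b+\epsilon,\qquad\text{and is silent if }m_kq\le b.\tag{13}$$

Otherwise there are counterexamples with $R\to0$ and a fixed probe, along which $\bar\theta$, $q$, $b$ and $q^b$ converge. By Lemma 2(b), their limit trajectory is $z_{ae}$, where $a$ is the limit of $m_kq-b$. If $a\ge\epsilon$, this trajectory exceeds $v_+$ before time $S$. If $a\le0$, the supremum of its voltage $v_1$ on $(-\infty,S]$ is below $v_-$, by Assumption 4 and $\bar v_1<v_-$. Either case is a contradiction, which proves (13).

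By (13), the answer 1 implies $m_kq>b$, and the answer 0 implies $m_kq<b+\epsilon$. Testing the midpoint thus reduces an interval of length $l$ containing $m_kq$ to one of length at most $l/2+\epsilon$. Starting from $[-L,L]$, after $\lceil\log_2(2L/\epsilon)\rceil$ trials the length is at most $3\epsilon$.

Doing this for every $k$, inverting $m$ and projecting onto $\Theta$ reduces the radius from $R$ to $3L\sqrt{n_\theta}\,\epsilon R$. Theorem 2 reaches the radius $R_\epsilon$ in a fixed number of trials. For small $\epsilon$, repeating the reduction therefore gives

$$\liminf_{K\to\infty}\frac1K\log_2\frac1{\mathcal E(K,0)}\ \ge\ \frac{\log_2\big(1/(3L\sqrt{n_\theta}\,\epsilon)\big)}{n_\theta\,\lceil\log_2(2L/\epsilon)\rceil}.$$

Since $L$ does not depend on $\epsilon$, the right side tends to $1/n_\theta$ as $\epsilon\to0$. ∎

### C. Model parameters

The Hodgkin–Huxley model of [6], adapted there from [17], has $c=1$ and

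$$I=120\,m^3h\,(v-55)+36\,n^4(v+77)+0.3\,(v+54.4).$$

Its kinetics are given by (2) with the following values.

| Gate | $\rho$ | $\kappa$ | $\underline\tau$ | $\overline\tau$ | $\zeta$ | $\chi$ |
|---|---|---|---|---|---|---|
| $m$ | −40 | 9 | 0.04 | 0.50 | −38 | 30 |
| $h$ | −62 | −7 | 1.2 | 8.6 | −67 | 20 |
| $n$ | −53 | 15 | 1.1 | 5.8 | −79 | 50 |

## References

[1] A. L. Hodgkin and A. F. Huxley. A quantitative description of membrane current and its application to conduction and excitation in nerve. *J. Physiol.*, 117:500–544, 1952.

[2] Q. J. M. Huys, M. B. Ahrens, and L. Paninski. Efficient estimation of detailed single-neuron models. *J. Neurophysiol.*, 96:872–890, 2006.

[3] T. B. Burghi, M. Schoukens, and R. Sepulchre. Feedback identification of conductance-based models. *Automatica*, 123:109297, 2021.

[4] D. Csercsik, K. M. Hangos, and G. Szederkényi. Identifiability analysis and parameter estimation of a single Hodgkin–Huxley type voltage dependent ion channel under voltage step measurement conditions. *Neurocomputing*, 77:178–188, 2012.

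[5] O. J. Walch and M. C. Eisenberg. Parameter identifiability and identifiable combinations in generalized Hodgkin–Huxley models. *Neurocomputing*, 199:137–143, 2016.

[6] T. B. Burghi and R. Sepulchre. Adaptive observers for biophysical neuronal circuits. arXiv:2111.02176, 2021.

[7] L. Meng, M. A. Kramer, and U. T. Eden. A sequential Monte Carlo approach to estimate biophysical neural models from spikes. *J. Neural Eng.*, 8:065006, 2011.

[8] A. Lotlikar, I. C. Tanoh, P. Vasireddy, et al. Learning biophysical models of large-scale multineuronal data to enable precise neurostimulation. arXiv:2607.04063, 2026.

[9] A. A. Prinz, D. Bucher, and E. Marder. Similar network activity from disparate circuit parameters. *Nat. Neurosci.*, 7:1345–1352, 2004.

[10] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis. Optimal asymptotic identification under bounded disturbances. *IEEE Trans. Autom. Control*, 38:1176–1190, 1993.

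[11] L. Y. Wang, J.-F. Zhang, and G. G. Yin. System identification using binary sensors. *IEEE Trans. Autom. Control*, 48:1892–1907, 2003.

[12] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Trans. Inf. Theory*, 52:874–885, 2006.

[13] S. Ching and J. T. Ritt. Control strategies for underactuated neural ensembles driven by optogenetic stimulation. *Front. Neural Circuits*, 7:54, 2013.

[14] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 10:507–555, 1994.

[15] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53, 1973.

[16] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237, 1983.

[17] E. M. Izhikevich. *Dynamical Systems in Neuroscience*. MIT Press, 2007.

[18] F. Forni and R. Sepulchre. Spiking neuromodulation: a linear control perspective. arXiv:2611.08571, 2026.

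[19] R. FitzHugh. Mathematical models of threshold phenomena in the nerve membrane. *Bull. Math. Biophys.*, 17:257–278, 1955.

[20] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18:398–404, 1966.

[21] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 180:171–188, 1973.

[22] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12:43–52, 1974.
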